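# Where Does the Cost Function Matter in Bayes Decision Rule? A Local Low-Cost Principle for Metric Edit Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—String recognizers are evaluated by symbol errors, but usually return the maximum-a-posteriori (MAP) string. The low-cost principle of Schlüter, Nussbaum-Thom, and Ney limits this mismatch by confining the search for the Bayes decision to a ball around a seed class. At a fixed rate of independent errors, however, the radius of this ball grows with the string length. In this work, the principle is localized. For any edit cost induced by an integer-valued metric, any seed, and any posterior of finite risk, its inequality may be tested on only those errors which interact with a given window. The local condition is implied by the original one, and the original theorem is a special case. Two consequences hold at every string length. First, the seed is the unique Bayes decision if the posterior errors satisfy a local moment bound with rate at most 1/(160r), where r measures the repetitiveness of the seed. Second, for memoryless emissions and bigram probabilities bounded below by β > 0, the word error rate of the MAP rule exceeds the optimal rate by at most C(β) times the square of the latter. The order 1/r and the exponent two are both best possible.

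**Index Terms**—Bayes decision rule, cost/loss function, edit distance, word error rate, hidden Markov model.

## 1 INTRODUCTION

In speech, handwriting, and character recognition, replacing the MAP rule by the Bayes decision rule with Levenshtein cost usually brings small gains at low error rates. Analytic explanations were given in [7], [8], [9]. The low-cost principle [9, Theorem 1] holds for every integer-valued metric and includes earlier dominance conditions as special cases. It can certify the MAP string only if at least half of the posterior mass lies within one edit of that string, which cannot be expected for long strings. The simulations in [9] indeed show its coverage decreasing with string length, whereas, for bigram priors, the actual agreement of the two rules hardly changes. An explanation using local context dependence was left open there.

Local decisions are common in approximate decoders, e.g., in confusion networks [6] and in segmental minimum Bayes risk decoding [3]. In a different setting, medians of noisy copies of a uniformly random string are known to lie close to that string at small noise rates [2]. For position-wise costs, limits of the MAP risk in hidden Markov models are studied in [5]. The aim here is an exact local criterion for edit costs which needs no model for the seed or the posterior. Its main tool is the self-edit distance of Cassis, Kociumaka, and Wellnitz [1].

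Section 2 fixes the notation and recalls the low-cost principle. In Section 3, the local principle and two dominance conditions are derived. In Section 4, it is used to prove a quadratic bound on the word error rate gain for bigram priors with probabilities bounded away from zero.

## 2 BAYES DECISION RULE

Let $\mathcal V$ be a countable vocabulary, $\lambda$ the empty string, and $\ell$ an integer-valued metric on $\mathcal V\cup\{\lambda\}$. An *alignment* of two strings is an order-preserving partial matching of their positions. A matched pair of symbols $a,b$ costs $\ell(a,b)$, and an unmatched symbol $a$ costs $\ell(a,\lambda)$. The *edit cost* $\mathcal L$ is the least cost of an alignment. If $\ell$ is the 0-1 cost, $\mathcal L$ is the Levenshtein distance.

By the triangle inequality for $\ell$, the composition of two alignments costs at most the sum of their costs. Hence $\mathcal L$ is an integer-valued metric. Concatenating alignments gives

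$$\mathcal L(uu',vv')\le \mathcal L(u,v)+\mathcal L(u',v').\tag{1}$$

Fix an observation $x$, and let the random string $Y$ follow the posterior $p(\cdot|x)$. The posterior risk

$$R(c)=\mathbb E\,\mathcal L(c,Y)$$

is assumed to be finite. A *Bayes string* minimizes $R$ over all strings.

For a seed $s$, let $p(i)$ be the total and $q(i)$ the largest posterior probability of the classes at cost $i$ from $s$. The low-cost principle [9] states that, if an integer $j>0$ fulfills

$$F(j):=2\sum_{i=0}^{j-1}(j-i)\,p(i)+p(j)-q(j)-j\ \ge\ 0,\tag{2}$$

then $R(c)\ge R(s)$ for all $c$ with $\mathcal L(s,c)\ge j$.

For general metrics, nothing more can be obtained from the probabilities and the costs $d(c)=\mathcal L(s,c)$ alone. Indeed, assigning cost $\max\{1,|d(c)-d(c')|\}$ to classes $c\ne c'$ defines a metric with the same costs to the seed. Under this metric, the most probable class at cost $j$ has risk exactly $R(s)+F(j)$. The additional information used below is where the edits occur.

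## 3 METRIC EDIT COST FUNCTIONS

### 3.1 Segmentation

Write $s=s_1\cdots s_N$ and $s_0=\lambda$. The numbers $0,\dots,N$ are called *sites*, and an interval is a nonempty set of consecutive sites.

Given an alignment of $y$ with $s$, cut $y$ in front of every matched symbol. Let $y_n$ be the piece starting with the partner of $s_n$, with $y_n=\lambda$ if there is no partner. Let $y_0$ be the initial run of unmatched symbols. Then $y=y_0y_1\cdots y_N$.

Let $e_y(n)$ be the cost of matching or deleting $s_n$, plus the cost of the unmatched symbols of $y_n$. For a set $W$ of sites, put $e_y(W)=\sum_{n\in W}e_y(n)$. For an interval $I$, let $y_I$ be the concatenation of its pieces. Then

$$\mathcal L(s_I,y_I)\le e_y(I),\tag{3}$$

and, by (1), equality holds if the alignment is optimal.

For $I=[m,n]$, let $\sigma(I)$ be the least cost of an alignment of $s_{m+1}\cdots s_n$ with itself in which no position is matched with itself. Thus $\sigma(I)=0$ for a single site, and $\sigma$ is small on repetitive parts of the seed. This is a weighted form of the self-edit distance of [1].

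An interval $I$ is called *heavy* for $y$ if

$$\sigma(I)<4\,e_y(I).$$

Now, separate the sites $n-1$ and $n$ whenever no heavy interval contains both. The resulting intervals are the *segments* of $y$. They depend only on the seed and on $e_y$, and decreasing $e_y$ can only refine them.

**Lemma 1.**

(a) If $I\subseteq J$, then $\sigma(I)\le\sigma(J)$. If $I\cap J\neq\emptyset$, then $\sigma(I\cup J)\le\sigma(I)+\sigma(J)$.

(b) A segment $W$ of $y$ with $e_y(W)=0$ is a single site. Every other segment satisfies $\sigma(W)<8\,e_y(W)$.

**Proof.** For unit costs, the properties in (a) are due to [1]. In general, take any alignment of a string with itself, and remove the first position, with symbol $a$, from both copies. Since matched pairs cannot cross, at most one copy of this position was matched with a later position. If this happens, with later symbol $b$, the cost $\ell(a,\lambda)+\ell(a,b)$ is replaced by $\ell(b,\lambda)$. So the removal never increases the cost. The same holds for the last position, which proves monotonicity. Concatenation gives $\sigma([l,n])\le\sigma([l,m])+\sigma([m,n])$, and (a) follows.

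Part (b) is clear for single sites. Otherwise, every pair of neighboring sites in $W$ lies in a heavy interval, which is contained in $W$. In particular, $e_y(W)>0$. Choose a minimal family $I_1,\dots,I_h$ of heavy intervals covering these pairs, ordered from left to right. Consecutive members intersect. By minimality, $I_i\cap I_{i+2}=\emptyset$, so each site is in at most two members. Therefore

$$\sigma(W)\le\sum_i\sigma(I_i)<4\sum_i e_y(I_i)\le 8\,e_y(W).\qquad\square$$

The next lemma shows that two strings can interact only within their segments. It builds on the observation that disjoint alignments force a small self-edit distance [1, Lemma 4.3].

**Lemma 2.** Let $c$ and $y$ be aligned with $s$ in any way. Then the sites can be partitioned into intervals, called blocks, such that

$$\mathcal L(c,y)=\sum_{\text{blocks }I}\mathcal L(c_I,y_I).\tag{4}$$

Moreover, a block $I$ lies within a segment of $c$ if $e_c(I)\ge e_y(I)$, and within a segment of $y$ if $e_y(I)\ge e_c(I)$.

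**Proof.** The partition with one block satisfies (4). Among all partitions satisfying (4), take one with the most blocks. Single sites need no argument, so consider a block $I=[m,n]$ with $m<n$. Put $a=e_c(I)$, $b=e_y(I)$, and $d=\mathcal L(c_I,y_I)$. By maximality, (1), and (3),

$$d<\sum_{t\in I}\mathcal L(c_t,y_t)\le a+b.$$

Compose the alignments $s_I\to c_I\to y_I\to s_I$, where the outer two are the given ones and the middle one is optimal. The result costs at most $a+d+b<4\max\{a,b\}$.

Suppose that it matches a position $t$, $m<t\le n$, with itself. Then the middle alignment matches the first symbol of $c_t$ with the first symbol of $y_t$. It therefore splits into alignments on $[m,t-1]$ and $[t,n]$, contradicting maximality.

If $m\ge1$, remove position $m$ from both copies as in Lemma 1. We obtain $\sigma(I)<4\max\{a,b\}$. Thus $I$ is heavy for $c$ if $a\ge b$, and heavy for $y$ if $b\ge a$. $\square$

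### 3.2 The Local Low-Cost Principle

Equip $Y$ with an alignment with $s$. This alignment need not be optimal, and it may be random. For a set $W$ of sites, let $\overline W$ be the union of those segments of $Y$ which meet $W$. Define the *local cost*

$$D_W=e_Y(\overline W).$$

Let $Y^W$ be the string with pieces $Y_n$ for $n\in\overline W$ and $s_n$ elsewhere. Further, define

$$p_W(i)=\Pr(D_W=i),\qquad q_W(i)=\max_z\Pr(D_W=i,\ Y^W=z),$$

and, in analogy to (2),

$$\begin{aligned}F_W(j)&=2\sum_{i=0}^{j-1}(j-i)\,p_W(i)+p_W(j)-q_W(j)-j\\&=j-2\,\mathbb E\min\{j,D_W\}+p_W(j)-q_W(j).\end{aligned}\tag{5}$$

In particular,

$$F_W(j)\ge j-2\,\mathbb E D_W.\tag{6}$$

Finally, for an aligned string $c$ and a set $U$ of sites, let $c^{-U}$ result from resetting $c_n$ to $s_n$ for all $n\in U$.

**Theorem 1.** Let $c$ be any string, optimally aligned with $s$. Let $U$ be a union of segments of $c$ with $k=e_c(U)>0$. Then, for every set of sites $W\supseteq U$,

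$$R(c)-R(c^{-U})\ \ge\ F_U(k)\ \ge\ F_W(k).\tag{7}$$

Furthermore, if an integer $j>0$ fulfills $F_W(j)\ge0$, then $F_W(k)\ge F_W(j)$ for all $k\ge j$. In this case, any segments of $c$ inside $W$ with total cost at least $j$ can be reset to the seed without increasing the risk.

**Proof.** For a string $z$, define

$$h_z(D,u)=k-2\min\{k,D\}+\mathbf 1[D=k,\ u\ne z].$$

By (5), $F_W(k)=\min_z\mathbb E\,h_z(D_W,Y^W)$, and likewise for $U$.

Put $c'=c^{-U}$, and let $z$ have the pieces $c_n$ on $U$ and $s_n$ elsewhere. The first inequality in (7) follows once we show, for every aligned value $y$ of $Y$, that

$$\Delta:=\mathcal L(c,y)-\mathcal L(c',y)\ \ge\ h_z(D_U,y^U).\tag{8}$$

Take the blocks of Lemma 2 for $c$ and $y$, and let $J$ be the union of the blocks meeting $U$. Such a block lies within a segment of $c$, and hence in $U$, or within a segment of $y$ which meets $U$. Therefore

$$U\subseteq J\subseteq\overline U.$$

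For a block $I\subseteq J$, the triangle inequality and (3), which is an equality for $c$, give

$$\mathcal L(c_I,y_I)\ge e_c(I)-e_y(I),\qquad \mathcal L(c'_I,y_I)\le e_c(I\setminus U)+e_y(I).\tag{9}$$

On all other blocks, $c'_I=c_I$. Applying (4) to $c$ and (1) to $c'$, we obtain

$$\Delta\ge k-2e_y(J)\ge k-2D_U.\tag{10}$$

Also, $\Delta\ge-\mathcal L(c,c')\ge-k$. Together, these give $\Delta\ge k-2\min\{k,D_U\}$.

Since $\Delta$ is an integer, it remains to show that $D_U=k$ and $\Delta=-k$ imply $y^U=z$. In this case, (10) holds with equality. So $e_y(J)=e_y(\overline U)=k$, and (9) holds with equality for every block $I\subseteq J$. Hence

$$e_c(I)-e_y(I)=\mathcal L(c_I,y_I)\ge0.$$

By Lemma 2, each such block lies within a segment of $c$, so that $J=U$. Summing over these blocks gives $\sum_I\mathcal L(c_I,y_I)=k-k=0$. Thus $y_I=c_I$ for all blocks in $U$, while $y$ has no edits in $\overline U\setminus U$. This proves $y^U=z$, and therefore (8).

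For the second inequality in (7), note that $D_U\le D_W$. If $D_U=D_W$, then $Y^U=Y^W$. If $D_U<D_W$, then $h_z(D_U,u)\ge h_z(D_W,u')$ for all $z,u,u'$, directly from the definition. Taking expectations and minimizing over $z$ gives $F_U(k)\ge F_W(k)$.

The last assertion follows by induction, as in [9]. If $F_W(j)\ge0$, then $j\le 2j\Pr(D_W<j)+p_W(j)$, and so

$$2\Pr(D_W<j)+p_W(j)\ge1.\tag{11}$$

By (5) and $0\le q_W\le p_W$,

$$F_W(j+1)-F_W(j)\ge 2\Pr(D_W\le j)-1-p_W(j)\ge0.\qquad\square$$

Charging the saving of an alignment to the cheaper of two groups of edits, as the term $\min\{k,D_U\}$ does, also occurs in pattern matching with a periodic reference; see [4].

**Corollary 1.** Every optimally aligned string $c$ satisfies

$$R(c)-R(s)\ \ge\ \sum_W F_W\big(e_c(W)\big),\tag{12}$$

where the sum extends over the segments of $c$ with positive cost.

**Proof.** Reset these segments one at a time. After resetting $W$, the inherited alignment costs $\mathcal L(s,c)-e_c(W)$. It is optimal, because

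$$\mathcal L(s,c^{-W})\ge\mathcal L(s,c)-\mathcal L(c,c^{-W})\ge\mathcal L(s,c)-e_c(W).$$

The new segments refine the old ones, so each remaining old segment is a union of new segments. Hence (7) applies at every step. Its bound does not otherwise depend on the candidate, and summation gives (12). $\square$

### 3.3 Local Cost One Dominance

For an interval $W$, put $j_W=\lfloor\sigma(W)/8\rfloor+1$.

**Corollary 2.**

(a) Assume $F_W(j_W)>0$ for all intervals $W$ containing a site $t$. Then every Bayes string $c$ has $e_c(t)=0$ in every optimal alignment with $s$.

(b) Assume $F_W(j_W)\ge0$ for all intervals $W$. Then $s$ is a Bayes string.

**Proof.** By Lemma 1, a segment $W$ of positive cost has cost at least $j_W$. If $e_c(t)>0$ in case (a), resetting the segment containing $t$ strictly lowers the risk, by Theorem 1. In case (b), all terms in (12) are nonnegative. $\square$

Part (a) can certify individual words even if the seed is not a Bayes string. There are $O(N^2)$ intervals to test, and no two hypotheses have to be aligned with each other. Thus the test remains linear in the number of hypotheses, up to a factor polynomial in their lengths.

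### 3.4 Low Rate Dominance

Low risk dominance [9, Corollary 3] requires an expected total cost of at most $1/2$. The following condition restricts the rate of errors instead. Let $r$ be a positive integer such that

$$n-m\le r\,\sigma([m,n])\quad\text{for all }0\le m<n\le N.\tag{13}$$

For example, $r=1$ is admissible if the words of the seed are distinct.

**Corollary 3.** Assume (13), and assume that for some $\epsilon\le 1/(160r)$,

$$\mathbb E\binom{e_Y(I)}{m}\le\frac{(\epsilon|I|)^m}{m!}\quad\text{for all intervals }I\text{ and all }m\ge1.\tag{14}$$

Then $R(c)-R(s)\ge\mathcal L(s,c)/8$ for every string $c$. In particular, $s$ is the unique Bayes string, whatever its length.

**Proof.** By Lemma 1 and (13), a segment of cost $m\ge1$ has at most $8rm$ sites. Let $S_t$ be the cost of the segment of $Y$ containing $t$. If $S_t=m$, a fixed interval of at most $16rm$ sites around $t$ has cost at least $m$. From (14) and $m^m/m!\le \mathrm e^{m-1}$,

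$$\mathbb E S_t\le\sum_{m\ge1}m\,\frac{(m/10)^m}{m!}\le\frac{1/10}{(1-\mathrm e/10)^2}<0.19.$$

Now, let $W=[a,b]$ be a segment of $c$ of cost $k\ge1$. Since $D_W\le e_Y(W)+S_a+S_b$,

$$\mathbb ED_W\le 8rk\epsilon+0.38\le k/20+0.38.$$

By (6), $F_W(k)\ge0.9k-0.76\ge k/8$. Substitution into (12) completes the proof. $\square$

Condition (14) allows substitutions, deletions, insertions, and dependence. It holds, e.g., if all $e_Y(n)\in\{0,1\}$ and each site has conditional error probability at most $\epsilon$, given the errors at earlier sites. Any $m$ specified sites are then all in error with probability at most $\epsilon^m$.

### 3.5 Discussion

*Theorem 1 contains the low-cost principle.* Use optimal alignments for $Y$, and let $U=W$ be the set of all sites. Then $F_W=F$ and $c^{-U}=s$, which gives the statement following (2). For any smaller window, $F_W\ge F$, so the local condition holds whenever (2) does. In particular, cost one dominance, $F(1)\ge0$, implies the hypothesis of Corollary 2(b).

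Arbitrary countable class sets with integer-valued metric $\ell$ are included as well. Regard the classes as strings of length one, and put $\ell(c,\lambda)=1+\ell(c,s)$. The edit cost between these strings is $\ell$, and [9, Theorem 1] is recovered.

*The gain is unbounded.* Take Levenshtein cost and a seed of $N$ distinct words. Let $Y$ result from deleting each word independently with probability $\epsilon=1/160$. Then $\mathcal L(s,Y)$ is binomially distributed. By (11), condition (2) requires $j\ge(1-o(1))\epsilon N$, which leaves exponentially many candidates. Corollary 3 leaves one.

*The order $1/r$ is optimal.* Take Levenshtein cost and $s=a^{2r}$ with $r\ge3$. Since $\sigma\ge2$ on intervals with at least two sites, (13) holds. Delete each symbol independently with probability $\epsilon=1/(2r+2)$, so that the moment bound (14) holds with this $\epsilon$. The number of deletions has its mode at zero, so $s$ is the MAP string. Nevertheless,

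$$R(a^{2r-1})-R(s)=2(1-\epsilon)^{2r}-1\le2\mathrm e^{-3/4}-1<0.$$

## 4 LOCAL CONTEXT DEPENDENCE

In a recognition task, some positions are highly ambiguous and some substrings are repetitive. Corollary 3 then need not apply, but (12) still does. In this section, it is used to compare the MAP rule with the minimum word error (MWE) rule, i.e., the Bayes decision rule with Levenshtein cost.

### 4.1 Modeling

Let $2\le|\mathcal V|<\infty$, and let $\mathcal L$ be the Levenshtein distance. The true string $Y\in\mathcal V^N$ and the observations $X=X_1\cdots X_N$ have the joint density

$$p(w_1^N,x_1^N)=\prod_{n=1}^N p_n(w_n|w_{n-1})\,f_{w_n}(x_n),\qquad p_n(w|v)\ge\beta>0.\tag{15}$$

Here $p_1(\cdot|w_0)$ denotes the initial distribution, and the bigram may depend on the position. The emission densities $f_w$ are arbitrary, with respect to a common measure. From now on, probabilities and expectations refer to (15), while $R$, $p_W$, $q_W$, and $F_W$ are computed from the posterior given $X$.

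The seed $s=s(X)$ is a MAP string, with ties broken in a fixed order. Define

$$\mathrm{WER}_{\rm MAP}=\frac1N\,\mathbb E\,R(s),\qquad \mathrm{WER}_{\rm MWE}=\frac1N\,\mathbb E\min_cR(c),$$

where $c$ ranges over strings of all lengths.

### 4.2 Evaluation

**Theorem 2.** For every $\beta>0$, there is a constant $C(\beta)$ such that every model (15), of any length $N$, satisfies

$$\mathrm{WER}_{\rm MAP}\le\mathrm{WER}_{\rm MWE}+C(\beta)\,\mathrm{WER}_{\rm MWE}^2.$$

The proof is given in Sections 4.2.1 and 4.2.2. Throughout, $Y$ is aligned with $s$ position by position. Thus $e_Y(0)=0$ and $e_Y(n)=\mathbf 1[Y_n\ne s_n]$ for $n\ge1$. The overlap of the emission distributions is measured by

$$\epsilon=\max_{v\ne w}\int\min\{f_v,f_w\}.$$

All constants below depend only on $\beta$.

#### 4.2.1 Frequency of Interacting Errors

For $g\in\{2,3\}$, call an interval $J$ *$g$-critical* if $e_Y(J)\ge g$ and $\sigma(J)\le24\,e_Y(J)$. Let $Z_g$ be the sum of $|J|^2$ over all $g$-critical intervals.

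**Lemma 3.** There are $\epsilon_0,C_1>0$ such that $\mathbb EZ_g\le C_1N\epsilon^g$ for $g\in\{2,3\}$ and $\epsilon\le\epsilon_0$.

**Proof.** Suppose $s_n\ne Y_n$. Replacing $s_n$ by $Y_n$ cannot increase the posterior of $s$, and it multiplies the prior by at least $\beta^2$. Hence, almost surely,

$$f_v(X_n)\ge\beta^2f_{Y_n}(X_n)\quad\text{for some }v\ne Y_n.\tag{16}$$

Given $Y$, the events (16) are independent over $n$. On the set $\{f_v\ge\beta^2f_w\}$ we have $f_w\le\beta^{-2}\min\{f_v,f_w\}$. Since $|\mathcal V|\le1/\beta$, each event has conditional probability at most $\eta=\beta^{-3}\epsilon$. Therefore

$$\Pr\big(e_Y(J)\ge m\,\big|\,Y\big)\le\binom{|J|}{m}\eta^m.\tag{17}$$

Let $|J|=h+1\ge2$, and let $\sigma_Y(J)$ be defined like $\sigma(J)$, with $Y$ in place of $s$. Suppose $\sigma_Y(J)\le\delta h$, where $0<\delta<1/2$. Then an order-preserving matching contains at least $(1-\delta)h$ pairs of different positions with equal words.

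Such a set of pairs is determined by the positions omitted from each copy. So there are at most $\mathrm e^{2H(\delta)h}$ choices, where $H$ is the binary entropy in nats. Each position is the later member of at most two pairs. For a fixed choice, at least $(1-\delta)h/2$ positions must therefore repeat the word at a prescribed earlier position. Given the past, each repetition has probability at most $1-\beta$. For sufficiently small $\delta=\delta(\beta)$, we obtain

$$\Pr\big(\sigma_Y(J)\le\delta h\big)\le\rho^h,\qquad \rho=\mathrm e^{2H(\delta)}(1-\beta)^{(1-\delta)/2}<1.\tag{18}$$

Changing one word affects at most two matched pairs of an alignment of a string with itself. Hence $\sigma_Y(J)\le\sigma(J)+2e_Y(J)$, which is at most $26\,e_Y(J)$ if $J$ is $g$-critical. A $g$-critical interval thus has $\sigma_Y(J)\le\delta h$ and at least $g$ errors, or it has at least $m_h=\max\{g,\lceil\delta h/26\rceil\}$ errors. By (17) and (18),

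$$\Pr(J\text{ is }g\text{-critical})\le\rho^h(h+1)^g\eta^g+2^{h+1}\eta^{m_h}.$$

Put $\eta_0=4^{-26/\delta}$ and $\epsilon_0=\beta^3\eta_0$. For $\epsilon\le\epsilon_0$,

$$\eta^{m_h}\le\eta^g\eta_0^{m_h-g}\le\eta^g\eta_0^{-3}4^{-h}.$$

For each $h$ there are at most $N$ intervals. Multiplying by $(h+1)^2$ and summing the convergent series over $h$ proves the lemma. $\square$

#### 4.2.2 Overall Effect of Word Error Cost

The next lemma shows that isolated errors give the MWE rule no advantage. The term $p_W-q_W$ in Theorem 1 is essential for this.

**Lemma 4.** Almost surely, $R(s)-\min_cR(c)\le2\,\mathbb E[Z_2\,|\,X]$.

**Proof.** Fix $X=x$, and let $W$ be a segment of cost $k\ge1$ of an optimally aligned string $c$. We claim that

$$F_W(k)\ge-2\,\mathbb E\big[D_W\,\mathbf 1[\overline W\text{ is 2-critical}]\ \big|\ x\big].\tag{19}$$

The interval $\overline W$ is the union of $W$ and the at most two segments of $Y$ containing its end sites. Lemma 1 gives $\sigma(\overline W)\le8k+8D_W$. So $\overline W$ is 2-critical whenever $D_W\ge2$ and $k<2D_W$.

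For $k\ge2$, the inequality $k<2D_W$ implies $D_W\ge2$, and (19) follows from (6). For $k=1$,

$$F_W(1)=p_W(0)-q_W(1)-\Pr(D_W\ge2\,|\,x),$$

so it suffices to prove $q_W(1)\le p_W(0)$.

Consider the strings $y$ of positive posterior probability with $D_W=1$ and $y^W=z$, for a fixed $z$. If there are any, $z$ differs from $s$ at exactly one position $t$. An interval of two sites has $\sigma=2<4$. Hence the neighbors of $t$ lie in the same segment of $y$ as $t$, and they agree with $s$.

Let $y'$ result from resetting $y_t$ to $s_t$. The factors of (15) involving position $t$ depend only on $t$ and its neighbors. Therefore $p(z|x)>0$ and

$$\frac{p(y'|x)}{p(y|x)}=\frac{p(s|x)}{p(z|x)}\ge1.$$

The segments of $y'$ refine those of $y$, so $y'$ has $D_W=0$. For fixed $z$, the map $y\mapsto y'$ is injective. This proves $q_W(1)\le p_W(0)$, and thereby (19).

Finally, substitute (19) into (12). The segments of $c$ are disjoint. So, for each value of $Y$, an interval $J$ equals $\overline W$ for at most $|J|$ of them, and each of these has $D_W\le|J|$. Hence $R(s)-R(c)\le2\,\mathbb E[Z_2|x]$ for every $c$. $\square$

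**Proof of Theorem 2.** For $\epsilon\le\epsilon_0$, Lemmas 3 and 4 give

$$\mathrm{WER}_{\rm MAP}-\mathrm{WER}_{\rm MWE}\le2C_1\epsilon^2.\tag{20}$$

It remains to bound $\mathrm{WER}_{\rm MWE}$ from below.

Let $M=\sum_ne_Y(n)$. Apply Lemma 2 with $c=s$. Every block then lies within a segment of $Y$, so (1) and (4) give

$$\mathcal L(s,Y)\ge\sum_{\text{segments }W\text{ of }Y}\mathcal L(s_W,Y_W).$$

For strings of equal length that differ in at most two positions, the Levenshtein and Hamming distances coincide. A segment with three or more errors is 3-critical by Lemma 1. Hence $\mathcal L(s,Y)\ge M-Z_3$, and

$$\mathrm{WER}_{\rm MAP}\ge\mathbb EM/N-C_1\epsilon^3.\tag{21}$$

Now, condition on all $(Y_t,X_t)$ with $t\ne n$. Then $s_n$ is a function of $X_n$, and every word has conditional probability at least $\beta^2$ of being $Y_n$. For the pair $v,w$ attaining $\epsilon$, the conditional probability of $s_n\neq Y_n$ is at least

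$$\beta^2\Big(\int_{\{s_n\ne v\}}f_v+\int_{\{s_n\ne w\}}f_w\Big)\ge\beta^2\epsilon.$$

Thus $\mathbb EM\ge N\beta^2\epsilon$. Put $\epsilon_1=\min\{\epsilon_0,\beta^2/(6C_1)\}$. For $\epsilon\le\epsilon_1$, (20) and (21) yield

$$\mathrm{WER}_{\rm MWE}\ge\beta^2\epsilon-3C_1\epsilon^2\ge\beta^2\epsilon/2.\tag{22}$$

Together with (20), this proves the theorem in this range, with constant $8C_1\beta^{-4}$.

For $\epsilon>\epsilon_1$, let each observation additionally reveal $Y_n$, independently with probability $1-\epsilon_1/\epsilon$. The new model has the form (15) and overlap exactly $\epsilon_1$. Additional information cannot increase the Bayes risk, so (22) gives $\mathrm{WER}_{\rm MWE}\ge\beta^2\epsilon_1/2$ for the original model as well. Since $\mathrm{WER}_{\rm MAP}\le1$, the constant $4\beta^{-4}\epsilon_1^{-2}$ suffices here. Take $C(\beta)$ to be the larger of the two constants. $\square$

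#### 4.2.3 Tightness

Let $N$ be even and $\mathcal V=\{a,b\}$. Let $Y$ consist of $N/2$ independent pairs with probabilities

$$p(aa)=0.35,\qquad p(ab)=0.05,\qquad p(ba)=p(bb)=0.3.$$

Each word is erased independently with probability $\epsilon$, and is observed exactly otherwise. This is a model (15) with $\beta=1/8$ and overlap $\epsilon$.

On a completely erased pair, the MAP rule returns $aa$, with expected Hamming cost $0.95$. Returning $ba$ instead costs $0.75$. Since Levenshtein cost is at most Hamming cost, $\mathrm{WER}_{\rm MWE}\le\mathbb EM/N-0.1\epsilon^2$. Also, $\mathrm{WER}_{\rm MWE}\le\epsilon$. For all sufficiently small $\epsilon>0$, uniformly in even $N$, (21) therefore gives

$$\mathrm{WER}_{\rm MAP}-\mathrm{WER}_{\rm MWE}\ge0.1\epsilon^2-C_1\epsilon^3\ge\frac{\epsilon^2}{20}\ge\frac{\mathrm{WER}_{\rm MWE}^2}{20}.$$

Hence the exponent two cannot be increased.

The assumption on the prior cannot simply be dropped. Let $N=2$, and add a third word $d$. Draw $dd$ with probability $1-\gamma$, and otherwise draw a pair as above. Let the emissions distinguish $d$ from $\{a,b\}$ and reveal nothing else. This bigram prior contains zeros. It has $\mathrm{WER}_{\rm MAP}=0.475\gamma$ and $\mathrm{WER}_{\rm MWE}\le0.375\gamma$, so the difference is of first order as $\gamma\to0$.

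## 5 CONCLUSIONS AND OUTLOOK

For edit costs induced by integer-valued metrics, the inequality of the low-cost principle was shown to remain valid when the cost of a whole string is replaced by a local cost. The resulting theorem contains the original one and certifies individual words. Under a local moment bound, it also certifies whole strings of arbitrary length, at error rates of order $1/r$. For memoryless emissions and bigram probabilities bounded away from zero, the relative gain from word error cost is at most proportional to the word error rate, uniformly in the string length. For this model class, this proves the decrease of the gain at low error rates that was observed in the simulations of [9].

The constants were not optimized, and the value of $C(\beta)$ obtained here is too large for numerical predictions. It remains open whether the lower bound on all bigram probabilities can be replaced by a weaker mixing condition. The coverage of the local criteria on recognition lattices also remains to be measured.
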